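# The Least Decrease in the Entropy of Patterns of I.I.D. Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *pattern* of a sequence records which positions hold the same letter. Its entropy is at most that of the sequence. The least possible decrease is determined asymptotically over all i.i.d. sources with $k$ letters, each of probability at least $n^{\varepsilon-1}$, where $0<\varepsilon<2/3$, $n,k\to\infty$, and $k=o(n^{1-\varepsilon})$. With $\kappa=k/n^{1/3}$, the least decrease per alphabet letter is $\exp\{-(3+o(1))/\kappa^3\}$ nats if $\kappa\to0$, and $\frac32\ln\kappa-1+o(1)$ if $\kappa\to\infty$. In between, it converges to the value of a convex variational problem, and the extremal sources *crystallize*: the square roots of their probabilities become locally evenly spaced. This is proved for a positive fraction of the letters at every $\kappa$, and for all but $o(k)$ letters if $\kappa\le3/5$. The main step concerns the entropy of a permutation hidden by unit Gaussian noise. Up to boundary terms, even spacing minimizes it for every prescribed mean square gap, and for every prescribed mean gap of at least 5. The optimal arrangement for smaller mean gaps remains open.

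## I. Introduction

A number of works (see, e.g., [1]–[3]) have studied the compression of *patterns* of independent and identically distributed (i.i.d.) sequences. The pattern replaces each letter by its order of first appearance, so that "banana" becomes "123232". It is the part of a text that can be described without knowing the alphabet.

The entropy rate of patterns was found in [4], [5]. The block entropy was studied by Shamir [6], [7], who showed that its decrease from the i.i.d. entropy depends on how the letter probabilities are arranged. For $k$ letters of probability above $n^{\varepsilon-1}$, the decrease is at most $\ln k!$, and the uniform source essentially attains this. If $k\ge n^{(1+\varepsilon)/3}$, then by [6, Theorem 4] the decrease is at least
$$(1-\varepsilon)\,\frac32\,k\ln\frac{k}{e^{2/3}n^{1/3}}.$$
Three questions remain. Is this the true lower edge of the range? What happens at and below $k\approx n^{1/3}$, where these works guarantee no decrease? Which arrangement of the probabilities loses the least?

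The decrease is also Shannon's message equivocation for the simple substitution cipher [8], [9]. The last question therefore asks which memoryless language is easiest to decipher. In a Gaussian limit, it asks which initial vector maximizes the mutual information of a permutation modulation code [10].

The difficult regime is $k\asymp n^{1/3}$. There a typical letter can be confused with only a few others, and the decrease is of order $k$. Estimates that allow constant or logarithmic factors, such as those for profile entropy [11] and for permutation mixtures [12], [13], do not separate competing arrangements. Even spacing is known to be optimal in one dimension for convex pair energies [14] and for pair energies that are completely monotone in squared distance [15]. The entropy considered here is not a sum over pairs.

In this paper, we find the lower edge of the range below, at, and above $n^{1/3}$, keeping the lower bound on the probabilities and assuming $k\to\infty$ and $k=o(n^{1-\varepsilon})$. Above $n^{1/3}$, Shamir's expression without the factor $1-\varepsilon$ is exact to within $o(k)$. The decrease already becomes unavoidable at $k\sim(9n/\ln n)^{1/3}$. For $k\sim\kappa n^{1/3}$, all asymptotically optimal sources have the same limiting shape. They are locally evenly spaced, on the square root scale, wherever that shape places neighboring letters more than five standard deviations apart. For $\kappa\le3/5$ this covers all but $o(k)$ letters.

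The technique replaces bin counting by a convexity property. The second derivative of the entropy in the letter positions is a squared norm minus an estimation error. We bound the norm from below by projecting on exchanges of adjacent letters, which can be made exactly orthogonal. We bound the error from above by sorting. Gaps that are too short for convexity are then removed by a superadditivity inequality.

Section II defines the notation. Section III collects simple bounds and reduces the problem to a Gaussian one. Section IV proves the results on even spacing. Section V derives the entropy range and the structure of the extremal sources.

## II. Notation and Definitions

Logarithms are natural. The standard normal density and upper tail are denoted by $\phi$ and $Q$.

Let $X^n$ be i.i.d. with letter probabilities $\theta_1\le\dots\le\theta_k$, and let $\Psi^n$ be its pattern. Fix $0<\varepsilon<2/3$, and let $\Theta_{n,k}$ be the set of such sources with $\theta_1\ge n^{\varepsilon-1}$. The *decrease* and the *least decrease* are
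$$D_n(\theta)=nH_\theta(X)-H_\theta(\Psi^n)=H_\theta(X^n\mid\Psi^n),\qquad \Delta(n,k)=\min_{\theta\in\Theta_{n,k}}D_n(\theta).$$
The *positions* and *gaps* of the source are
$$u_i=2\sqrt{n\theta_i},\qquad g_i=u_{i+1}-u_i,\qquad\text{so that}\quad\sum_i u_i^2=4n.$$
The quadratic grids of [6] are evenly spaced on this scale.

A *configuration* is any list $u_1\le\dots\le u_k$ of reals. Let $Y_i=u_i+Z_i$, where the $Z_i$ are independent standard normals. Let $y_1<\dots<y_k$ be the sorted values, and let $\pi(j)$ be the letter that produced $y_j$. Define
$$G(u)=H(\pi\mid y).$$
This depends only on the gaps. Equivalently, $G(u)$ is the equivocation of a uniform permutation $\pi$ in the *shuffled channel*, whose outputs are $u_{\pi(j)}+Z_j$. The second description also defines $G$ when the $u_i$ are vectors.

Let $G_m(a)=G(0,a,\dots,ma)$. Let $E_m(a)$ be the minimum of $G$ over configurations with $m$ gaps whose mean is at most $a$. The entropies per letter of the even arrangement and of the best arrangement are
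$$\sigma(a)=\lim_{m\to\infty}\frac{G_m(a)}m,\qquad\gamma(a)=\lim_{m\to\infty}\frac{E_m(a)}m,\qquad a>0.$$

## III. Background and Simple Bounds

**Lemma 1.** *Let $u$ have $k$ points.*

*(a) Split $u$ into consecutive pieces, with neighboring pieces either disjoint or sharing one end point. Then $G(u)\ge\sum G(\mathrm{piece})$.*

*(b) Split $u$ into disjoint pieces by cuts $c\in\mathbb R$. For every $\tau>0$,*
$$G(u)\le\sum G(\mathrm{piece})+\sum_c\sum_i e^{\tau^2/2-\tau|u_i-c|}.\tag{1}$$
*If the cuts are midpoints of gaps of length at least $b\ge2$, and $\tau=b/2$, the last term is at most $3ke^{-b^2/8}$.*

*(c) Deleting a point lowers $G$ by an amount in $[0,\ln k]$.*

*(d) $G(0,g)\ge2\ln2\cdot Q(g/\sqrt2)$.*

*Proof.* (a) The argument is that of the Kaimanovich–Vershik inequality [16]. Let the pieces be $A$ and $B$, sharing letter $i$. By the chain rule, $G(u)$ equals $G(B)$ plus the entropy, given $y$, of the observations of the letters in $A\setminus\{i\}$. Revealing the observations of $B\setminus\{i\}$ lowers the latter entropy to $G(A)$. Induction gives the claim. A gap between disjoint pieces can be treated as one more piece.

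(b) Suppose we know, for each observation and each cut, on which side its letter lies. The remaining entropy is then $\sum G(\mathrm{piece})$. Describe the side using the probabilities $1/(1+e^{\mp\tau(y_j-c)})$. Since $\ln(1+x)\le x$, letter $i$ costs at most $e^{\tau^2/2-\tau|u_i-c|}$ on average. For the last claim, the cuts on each side of $u_i$ are at distances at least $b/2,3b/2,\dots$.

(c) The difference is the entropy, given $y$, of the rank of the deleted letter.

(d) The binary entropy satisfies $h_2(p)\ge2\ln2\cdot\min(p,1-p)$, and the least error probability is $Q(g/\sqrt2)$. ∎

**Lemma 2.** *Both limits exist, and $G_m(a)\le m\sigma(a)$. The function $\gamma$ is positive, convex, and strictly decreasing to $0$. For each $\delta>0$, $E_m/m\to\gamma$ uniformly on $[\delta,\infty)$. As $a\to0$, both $\gamma(a)$ and $\sigma(a)$ equal*
$$\ln\frac{\sqrt{2\pi/e}}{a}+o(1).\tag{2}$$

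*Proof.* By Lemma 1(a), $G_m$ is superadditive. Hence $\sigma=\sup_mG_m/m$, which is finite and tends to $0$ at infinity by Lemma 1(b).

Let $\underline\gamma$ and $\overline\gamma$ be the lower and upper limits of $E_m/m$. Both are nonincreasing. Concatenate many copies of minimizers for $E_m(a)$ and $E_{m'}(a')$, separated by gaps $b$, and apply Lemma 1(b). Letting $m,m'\to\infty$ along suitable subsequences, and then $b\to\infty$, gives
$$\overline\gamma(a'')\le t\underline\gamma(a)+(1-t)\underline\gamma(a')\quad\text{whenever }0\le t\le1\text{ and }a''>ta+(1-t)a'.$$
Thus $\underline\gamma$ and $\overline\gamma$ have the same right limits, and these form a finite convex function. That function is continuous, so $\underline\gamma=\overline\gamma$.

If the mean gap is at most $a$, at least half the gaps are at most $2a$. So $\gamma>0$ by Lemma 1(a),(d). A positive convex function that vanishes at infinity is strictly decreasing. Uniform convergence follows from the monotonicity of $E_m$ and the continuity of $\gamma$.

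For (2), let $\bar Y$ be one output of the shuffled channel. Subadditivity of the differential entropy $h$ gives
$$G(u)\ge\ln k!-k\left[h(\bar Y)-\tfrac12\ln(2\pi e)\right].\tag{3}$$
Suppose $u$ lies in an interval of length $ma$, and let $I$ be that interval enlarged by $\sqrt m$ on each side. Comparison with the density proportional to $e^{-\operatorname{dist}(y,I)^2/2}$ gives $h(\bar Y)\le\ln(ma)+o(1)$. Hence $\gamma(a)\ge\ln(\sqrt{2\pi/e}/a)$.

For the reverse bound we use the chain rule as in [17]. In the shuffled channel, describe $\pi(j)$ given only the $j$th output and $\pi(1),\dots,\pi(j-1)$. Each wrong letter is still unused with probability $(k-j)/(k-1)$. Also $\sum_l\phi(y-la)\le1+1/a$. Jensen's inequality yields
$$\sigma(a)\le\int_0^1\mathbb E\ln\Big(1+\frac{t(1+1/a)}{\phi(Z)}\Big)dt=\ln\frac1a+\frac12\ln(2\pi e)-1+o(1).\qquad∎$$

The next lemma connects $G$ to patterns.

**Lemma 3.** *For all $n\ge2$ and $\theta\in\Theta_{n,k}$,*
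$$|D_n(\theta)-G(u)|\le C_\varepsilon\,k\,n^{-\varepsilon/2}\ln n.$$

*Proof.* Relabel $X^n$ by a uniformly random permutation of the alphabet. Let $\tilde D_n$ be the entropy of that permutation given the relabeled sequence. If $U$ letters do not occur, then $\tilde D_n=D_n+\mathbb E\ln U!$. The last term is at most $ke^{-n^\varepsilon}\ln k$.

The relabeled symbols are conditionally i.i.d. So $I_n=\ln k!-\tilde D_n$ is concave and nondecreasing in $n$, with $I_0=0$. For $N$ Poisson with mean $n$, it follows that
$$I_n\ge\mathbb EI_N\ge I_n\,\mathbb E\min(1,N/n)\ge I_n(1-n^{-1/2}).$$
We may therefore take the counts $N_i$ to be independent Poisson variables, at a cost of at most $k\ln k/\sqrt n$.

Add independent uniform variables $U_i$ on $[-\frac12,\frac12)$, and put $W_i=2\operatorname{sgn}(N_i+U_i)|N_i+U_i|^{1/2}$. This does not change the equivocation. By [18, Theorem 4], the squared Hellinger distance between the law of $W_i$ and $\mathcal N(u_i,1)$ is $O(1/(n\theta_i))$. The two laws are thus mixtures with a common component of weight $1-\delta$, where $\delta=O(n^{-\varepsilon/2})$.

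In either model, reveal which letters did not use the common component, together with their observations. The remaining equivocation is the same in both models. The revealed information has conditional entropy at most $kh_2(\delta)+k\delta\ln k$. ∎

We also need known derivatives of mutual information [19], [20]. For a random vector $S$ with finitely many values, $I(S;MS+Z)$ depends on $M$ only through $T=M^{\mathsf T}M$. Let $\Sigma$ be the posterior covariance of $S$. The first two derivatives in a symmetric direction $U$ are $\frac12\mathbb E\operatorname{tr}(U\Sigma)$ and $-\frac12\mathbb E\operatorname{tr}(U\Sigma U\Sigma)$. These expressions are continuous in $T$, so they remain valid along smooth paths of singular $T$.

Take $S$ to be the permutation matrix $\Pi$, where $(\Pi u)_j=u_{\pi(j)}$. Let $\bar\Pi$ and $\bar\Pi'$ be two independent draws from the posterior, each centered at the posterior mean. As a function of the Gram matrix of the points, $G$ then satisfies
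$$dG[U]=-\tfrac12\mathbb E\operatorname{tr}(\bar\Pi U\bar\Pi^{\mathsf T}),\qquad d^2G[U,U]=\tfrac12\mathbb E\big[(\operatorname{tr}\bar\Pi U\bar\Pi'^{\mathsf T})^2\big].\tag{4}$$

## IV. Optimality of Even Spacing

### A. A Lower Bound for a Given Mean Square Gap

The first bound holds at every spacing.

**Theorem 1.** *Every configuration of $k\ge2$ points satisfies*
$$G(u)\ge k\,\sigma(\tilde a)-3,\qquad\text{where}\quad\tilde a^2=\frac1k\Big(\sum_ig_i^2+8\ln k\Big).$$
*Consequently, if $\theta\in\Theta_{n,k}$, $k\to\infty$, and the root mean square gap tends to $a\in(0,\infty)$, then $D_n(\theta)\ge k\sigma(a)-o(k)$. Evenly spaced sources attain equality.*

*Proof.* By (4), $G$ is convex in the Gram matrix. In particular, $\sigma$ is convex in $a^2$, and so continuous.

If $U$ is a difference of two Gram matrices, then $-4\,dG[U]$ is the expected sum over $j$ of the change in squared distance between the points $\pi(j)$ and $\pi'(j)$. So $G$ cannot increase when all distances grow. This is a case of the entropic Kneser–Poulsen theorem of [21].

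Put $b=\sqrt{8\ln k}$, and repeat the gaps $g_1,\dots,g_{k-1},b$ periodically. Let $u^{(1)},\dots,u^{(k)}$ be the windows of $M$ consecutive gaps that start at the $k$ different phases. By Lemma 1(b),(c),
$$G(u^{(r)})\le(M/k+2)G(u)+3(M+1)/k.$$
The Gram matrix of the vectors $\tilde u_i=k^{-1/2}(u_i^{(1)},\dots,u_i^{(k)})$ is the average of the Gram matrices of the windows. By Cauchy–Schwarz, $|\tilde u_i-\tilde u_j|\le|i-j|\tilde a$. Hence
$$\frac1k\sum_rG(u^{(r)})\ge G(\tilde u)\ge G_M(\tilde a).$$
Divide by $M$ and let $M\to\infty$. The statements about patterns follow from Lemmas 2 and 3. ∎

### B. Convexity in the Gaps

The condition $\sum\theta_i=1$ limits sums of gaps, not sums of their squares. For this constraint we need convexity in the gaps themselves. It fails for small gaps, even with two letters. The next theorem shows that it holds above an absolute threshold, for any number of letters. Define
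$$\omega(g)=\frac1{10}\int_g^\infty e^{-s^2/4}\,ds.$$

**Theorem 2.** *For every $k$, the function $G(u)-\sum_i\omega(g_i)$ is convex on the set where all $g_i\ge3$.*

*Proof.* Fix a direction $v$, and put $h_i=v_{i+1}-v_i$. Applying (4) along $(u+tv)(u+tv)^{\mathsf T}$ gives
$$\frac{d^2}{dt^2}G(u+tv)\Big|_{t=0}=\frac12\mathbb EK^2-\mathbb E|\bar\Pi v|^2,\qquad K=\langle\bar\Pi u,\bar\Pi'v\rangle+\langle\bar\Pi v,\bar\Pi'u\rangle.\tag{5}$$
Neither term depends on the order of the observations, so we list them sorted.

*Step 1: the estimation error.* The posterior mean estimates $v_{\pi(j)}$ at least as well as the constant $v_j$ does. Therefore
$$\mathbb E|\bar\Pi v|^2\le\mathbb E\sum_j(v_{\pi(j)}-v_j)^2.$$
If letter $l$ has rank $j>l$, then some letter $l'\ge j$ has $Y_{l'}<Y_l$, and
$$(v_l-v_j)^2\le(l'-l)\sum_{l\le i<l'}h_i^2.$$
The case $j<l$ is symmetric. Each inverted pair is charged at most twice.

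At most $d$ pairs with $l'-l=d$ straddle gap $i$, and each has $u_{l'}-u_l\ge g_i+3(d-1)$. Since $Q(x/\sqrt2)\le e^{-x^2/4}/(\sqrt\pi x)$, the coefficient of $h_i^2$ is at most
$$\frac{2e^{-g_i^2/4}}{\sqrt\pi\,g_i}\sum_{d\ge1}d^2e^{-9(d^2-1)/4}.$$
The series is below $1.005$, so
$$\mathbb E|\bar\Pi v|^2\le1.14\sum_i\frac{e^{-g_i^2/4}}{g_i}\,h_i^2.\tag{6}$$

*Step 2: orthogonal exchanges.* Let $\mathcal E_i$ be the event $\{\pi(i),\pi(i+1)\}=\{i,i+1\}$. Define
$$p_i=\frac1{1+e^{-g_i(y_{i+1}-y_i)}},\qquad\zeta_i=1_{\mathcal E_i}\big(1\{\pi(i)=i\}-p_i\big),\qquad\mu_i=P(\mathcal E_i\mid y)\,p_i(1-p_i).$$
Given $y$ and all $\pi(j)$ with $j\ne i,i+1$, the variable $\zeta_i$ has mean zero. So $\zeta_i$ and $\zeta_l$ are orthogonal given $y$ whenever $|i-l|\ge2$. Also $\mathbb E[\zeta_i^2\mid y]=\mu_i$, and for every vector $w$,
$$\mathbb E[\zeta_i\,\bar\Pi w\mid y]=\mu_i(w_{i+1}-w_i)(\mathbf e_{i+1}-\mathbf e_i),$$
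where the $\mathbf e_j$ are the unit vectors. If $\zeta_i'$ is the same function of the second draw, then $\mathbb E[K\zeta_i\zeta_i'\mid y]=4\mu_i^2g_ih_i$.

Let $I_i$ be the interval of radius $1$ about the midpoint of gap $i$, and let $\mathcal A_i=\{y_i,y_{i+1}\in I_i\}$. These intervals are disjoint, so $\mathcal A_i$ and $\mathcal A_{i+1}$ never both occur. Given $y$, the functions $\zeta_i\zeta_i'/\mu_i$ for which $\mathcal A_i$ occurs are therefore orthonormal. Bessel's inequality gives
$$\frac12\mathbb EK^2\ge8\sum_ig_i^2h_i^2\,\mathbb E[\mu_i^21_{\mathcal A_i}].\tag{7}$$

*Step 3: reduction to two letters.* Fix $i$, write $g=g_i$, and put
$$\chi(s,t)=\tfrac1{16}\operatorname{sech}^4\!\big(g(t-s)/2\big)\,1\{s,t\in I_i\},\qquad W=\chi(y_i,y_{i+1}),\qquad J=\mathbb E\chi(Y_i,Y_{i+1}).$$
Then $\mu_i^21_{\mathcal A_i}=P(\mathcal E_i\mid y)^2W$. By Cauchy–Schwarz,
$$\mathbb E[\mu_i^21_{\mathcal A_i}]\ge\frac{(\mathbb E[W1_{\mathcal E_i}])^2}{\mathbb EW}.$$

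For the numerator, consider the event that all letters below $i$ fall below $I_i$ and all letters above $i+1$ fall above it. It is independent of $(Y_i,Y_{i+1})$, and has probability at least $1-2\sum_{j\ge1}Q(3j+\frac12)>0.999$. Thus $\mathbb E[W1_{\mathcal E_i}]\ge0.999J$.

For the denominator, write $\phi_l(s)=\phi(s-u_l)$. For $s\in I_i$,
$$\frac{\sum_{l\ne i,i+1}\phi_l(s)}{\min\{\phi_i(s),\phi_{i+1}(s)\}}\le2\sum_{j\ge1}e^{-(3j-2)(g+3j)/2}<0.1.$$
Hence, for $s,t\in I_i$,
$$\sum_{l\ne l'}\phi_l(s)\phi_{l'}(t)\le1.21\,[\phi_i(s)\phi_{i+1}(t)+\phi_{i+1}(s)\phi_i(t)].$$
This gives $\mathbb EW\le\sum_{l<l'}\mathbb E\chi(Y_l,Y_{l'})\le1.21J$. We conclude that $\mathbb E[\mu_i^21_{\mathcal A_i}]\ge0.82J$.

*Step 4: evaluation.* The variable $z=g(Y_{i+1}-Y_i)/2$ has density $e^{-g^2/4}e^{z-z^2/g^2}/(\sqrt\pi g)$. It is independent of $(Y_i+Y_{i+1})/2$, which has variance $1/2$. If $|z|\le1$ and this average is within $2/3$ of its mean, both observations lie in $I_i$. Therefore
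$$J\ge\frac{e^{-g^2/4}}{16\sqrt\pi g}\,\operatorname{erf}(2/3)\,e^{-1/9}\int_{-1}^1\operatorname{sech}^3z\,dz\ge\frac{0.79\,e^{-g^2/4}}{16\sqrt\pi g}.$$
The three numerical factors exceed $0.654$, $0.894$, and $1.359$.

So (7) is at least $0.18\sum_ig_ie^{-g_i^2/4}h_i^2$. Since $g_i\ge3$, the right side of (6) is at most $0.127$ times the same sum. By (5), the second derivative is at least
$$\frac1{20}\sum_ig_ie^{-g_i^2/4}h_i^2=\sum_i\omega''(g_i)h_i^2.\qquad∎$$

It follows that $\sigma-\omega$ is convex on $[3,\infty)$. It vanishes at infinity, so it is nonincreasing. Also, (4) and (6) with $v_i=i$ give $-G_m'(a)\le1.14\,me^{-a^2/4}$ for $a\ge3$. Thus $\sigma$ is strictly convex on $[3,\infty)$, and $\lambda(a)=-\sigma'(a+)$ satisfies
$$0.1\,e^{-a^2/4}\le\lambda(a)\le1.14\,e^{-a^2/4},\qquad a\ge3.\tag{8}$$

### C. A Lower Bound for a Given Mean Gap

We now allow arbitrary gaps, including clusters of equal probabilities.

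**Theorem 3.** *For every $A\ge5$ there is $c_A>0$ with the following property. If $5\le a\le A$, and $u$ has $m$ gaps whose mean is at most $a$, then*
$$G(u)\ge m\sigma(a)+c_A\sum_{i=1}^m\min\{1,(g_i-a)^2\}-0.01.$$
*In particular, $\gamma(a)=\sigma(a)$ for all $a\ge5$.*

Since $G_m(a)\le m\sigma(a)$, no such arrangement improves on even spacing by more than $0.01$ nats in total, whatever the number of letters.

*Proof.* Call a gap *short* if it is below $3$, and let $\nu$ be the number of short gaps. Removing them splits $u$ into *runs*. We have $2\ln2\cdot Q(3/\sqrt2)>0.023$, so Lemma 1(a),(d) gives
$$G(u)\ge\sum G(\text{run})+0.023\,\nu.\tag{9}$$

Replace each short gap by $8$, and append one more gap of $8$. Call the resulting gaps $w_1,\dots,w_k$, where $k=m+1$, and let $\bar w$ be their mean. Repeat them periodically. Consider the $k$ windows of $M$ gaps at different phases, where $k$ divides $M$.

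Cut each window at the midpoints of the inserted gaps, and use (1) with $\tau=4$. Each cut costs at most $2\sum_{j\ge0}e^{-8-12j}<0.001$. So every window satisfies
$$G\le(M/k+1)\Big[\sum G(\text{run})+0.001(\nu+1)\Big].$$

All gaps in the windows are at least $3$, and the average of their gap vectors is the constant $\bar w$. Apply Theorem 2 and Jensen's inequality, and let $M\to\infty$. This gives
$$\sum G(\text{run})+0.001(\nu+1)\ge k(\sigma-\omega)(\bar w)+\sum_i\omega(w_i).$$
Bound $\sigma-\omega$ from below by its tangent at $a$. With $B_a(g)=\omega(g)-\omega(a)-\omega'(a)(g-a)\ge0$, the right side is at least
$$k\sigma(a)-\lambda(a)\sum_i(w_i-a)+\sum_iB_a(w_i).$$
Here $\sum_i(w_i-a)\le8\nu+3$, and $0\le\lambda(a)<0.00225$ by (8). Combining with (9),
$$G(u)\ge m\sigma(a)+\sum_{g_i\ge3}B_a(g_i)+0.004\,\nu-0.01.$$
Finally, $\omega$ is convex and $\omega''$ is bounded away from zero on $[4,A+1]$. So $B_a(g)\ge c_A\min\{1,(g-a)^2\}$ for some $c_A\in(0,0.004]$. ∎

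## V. Entropy Range

A *profile* is a measurable function $a:(0,1)\to[0,\infty)$. It represents the local mean gap near letter $tk$. Put $\xi_a(t)=\int_0^ta$ and $\gamma(0)=\infty$, and define
$$\mathcal F(V)=\inf\Big\{\int_0^1\gamma(a(t))\,dt\ :\ \int_0^1\xi_a(t)^2\,dt\le V\Big\}.\tag{10}$$

**Theorem 4.** *Fix $0<\varepsilon<2/3$. Let $n,k\to\infty$ with $k=o(n^{1-\varepsilon})$.*

*(a) If $k/n^{1/3}\to0$, then $\Delta(n,k)=k\exp\{-(3+o(1))\,n/k^3\}$.*

*(b) If $k/n^{1/3}\to\kappa\in(0,\infty)$, then $\Delta(n,k)/k\to\mathcal F(4/\kappa^3)>0$.*

*(c) If $k/n^{1/3}\to\infty$, then*
$$\Delta(n,k)=\frac32\,k\ln\frac{k}{e^{2/3}n^{1/3}}+o(k).$$

In particular, if $k^3\sim cn/\ln n$, then $\Delta(n,k)\to0$ for $c<9$ and $\Delta(n,k)\to\infty$ for $c>9$.

The next theorem describes the sources that attain (b). Let $a^*$ be the minimizer of (10) for $V=4/\kappa^3$, and let $\xi^*=\xi_{a^*}$. Lemma 4 below shows that it is unique and nondecreasing.

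**Theorem 5.** *Let $k/n^{1/3}\to\kappa\in(0,\infty)$, and let $\theta\in\Theta_{n,k}$ satisfy $D_n(\theta)=\Delta(n,k)+o(k)$. Then $u_{\lceil tk\rceil}/k\to\xi^*(t)$ for $0<t<1$. Moreover, with $t_\kappa=\inf\{t:a^*(t)>5\}$, every $\eta>0$ satisfies*
$$\#\{i>t_\kappa k:\ |g_i-a^*(i/k)|>\eta\}=o(k).$$
*We have $t_\kappa<1$ for every $\kappa$. If $\kappa\le3/5$, then $t_\kappa=0$ and $\Delta(n,k)/k\to\int_0^1\sigma(a^*(t))\,dt$.*

### A. The Variational Problem

**Lemma 4.** *The function $\mathcal F$ is positive, convex, and strictly decreasing on $(0,\infty)$. The minimizer in (10) exists and is unique up to null sets. It is nondecreasing and unbounded. If $V=4/\kappa^3$ with $\kappa\le3/5$, it exceeds $5$ on $(0,1)$.*

*Proof.* The problem is convex and has finite value. So $\mathcal F$ is convex and locally Lipschitz.

Rearranging a profile into nondecreasing order preserves the objective and does not increase $\xi_a$. A feasible nondecreasing profile has $a(t)^2(1-t)^3\le3V$. Helly's selection theorem and Fatou's lemma give a nondecreasing minimizer $a^*$. Hence $\mathcal F>0$.

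Multiplying a minimizer by a factor above $1$ strictly lowers the objective. So $\mathcal F$ is strictly decreasing, and every minimizer meets the constraint with equality. Strict convexity of the constraint gives uniqueness.

Suppose $a^*\le A$. Adding $1$ on $[1-\delta,1)$ lowers the objective by at least $\delta[\gamma(A)-\gamma(A+1)]$, and raises $\int\xi^2$ by only $O(\delta^2)$. This contradicts the Lipschitz property.

Now let $\kappa\le3/5$. The constant profile $7.45$ is feasible. Integrating (8) gives $\mathcal F(V)\le\sigma(7.45)<3\cdot10^{-7}$. By Theorem 3 and Lemmas 1(d) and 2, $\gamma(6.5)>2\cdot10^{-6}$. Hence $a^*>6.5$ on $[1/4,1)$.

Suppose $a^*\le5$ on some interval $(0,\tau)$. Add $\eta/\tau$ on this interval, and subtract $8\eta$ on $[1/4,1/2]$. Then $\xi^*$ rises by at most $\eta$ on $[0,1/2]$, and falls by $\eta$ on $[1/2,1)$. Since $\int_0^{1/2}\xi^*<\int_{1/2}^1\xi^*$, the new profile is feasible for small $\eta$. By convexity and (8), the objective changes by at most
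$$\eta\big[-0.1\,e^{-25/4}+2.28\,e^{-6.5^2/4}+o(1)\big]<0.$$
This contradicts optimality. ∎

### B. Critical Alphabets

We prove Theorems 4(b) and 5. Put $V=4/\kappa^3$. By Lemma 3, we may replace $D_n(\theta)$ by $G(u)$.

*Upper bound.* Let $a=\min(a^*,A)$. Its objective is at most $\mathcal F(V)+\gamma(A)$. Because $a^*$ is unbounded, $\int\xi_a^2<V$. Choose $L$ such that $L^{-1}\sum_{l=1}^L\xi_a(l/L)^2<V$. Let $\alpha_l$ be the mean of $a$ on the $l$th interval of length $1/L$.

Divide the letters into $L$ groups of size $k/L+O(1)$. Arrange group $l$ optimally subject to mean gap at most $\alpha_l$. Place the first point at $2n^{\varepsilon/2}=o(k)$, and separate the groups by gaps $b$, where $b\to\infty$ and $b=o(k)$.

The points of group $l$ satisfy $u_i/k\le\xi_a(l/L)+o(1)$. So $\sum u_i^2<4n$ for large $n$. Move the last point upward until equality holds. This defines a source in $\Theta_{n,k}$, and changes $G$ by at most $\ln k$. Lemmas 1 and 2 and Jensen's inequality give
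$$\frac{G(u)}k\le\frac1L\sum_l\gamma(\alpha_l)+o(1)\le\mathcal F(V)+\gamma(A)+o(1).$$
Now let $A\to\infty$.

*Lower bound.* Let $m\to\infty$ with $m=o(k)$. Let $\delta\to0$ so slowly that $m\gamma(\delta)/k\to0$ and $\sup_{a\ge\delta}|E_m(a)/m-\gamma(a)|\to0$.

For $1\le r\le(k-1)/m$, let $a_r$ be the mean gap of the block $u_{(r-1)m+1},\dots,u_{rm+1}$. Put $a_0=0$, and define
$$\hat a(t)=a_r+\delta\qquad\text{for }rm\le tk<(r+1)m.$$
Then $\xi_{\hat a}(t)+u_1/k\le u_{\lfloor tk\rfloor+1}/k+\delta$. Therefore
$$\int_0^1(\xi_{\hat a}+u_1/k)^2\le V+o(1).\tag{11}$$

Block $r$ has $G\ge E_m(a_r+\delta)$. If $5\le a_r\le A$, we use Theorem 3 instead. Let $R_A$ be the sum of $\min\{1,(g_i-a_r)^2\}$ over the gaps in blocks of this second kind. Lemma 1(a) gives, for each fixed $A$,
$$\frac{G(u)}k\ge\int_0^1\gamma(\hat a)+\frac{c_AR_A}k-o(1).\tag{12}$$
By (11) and the continuity of $\mathcal F$, the integral is at least $\mathcal F(V)-o(1)$. This proves Theorem 4(b).

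*Structure.* For an asymptotically optimal source, (12) gives $\int\gamma(\hat a)\to\mathcal F(V)$ and $R_A=o(k)$. Put
$$\bar a=\tfrac12(\hat a+a^*),\qquad\rho=\tfrac12\gamma(\hat a)+\tfrac12\gamma(a^*)-\gamma(\bar a)\ge0.$$
Then
$$\int\xi_{\bar a}^2\le V-\frac14\int(\xi_{\hat a}-\xi^*)^2+o(1),\qquad\int\gamma(\bar a)=\mathcal F(V)-\int\rho+o(1).$$
Since $\mathcal F$ is continuous and strictly decreasing, both $\int(\xi_{\hat a}-\xi^*)^2$ and $\int\rho$ tend to $0$.

The functions $\xi_{\hat a}$ are monotone, so they converge to $\xi^*$ at every point of $(0,1)$. Since $\int(\xi^*)^2=V$, (11) forces $u_1/k\to0$. Together these give $u_{\lceil tk\rceil}/k\to\xi^*(t)$.

The function $\gamma$ is convex, and strictly convex on $[5,\infty)$. So $\int\rho\to0$ implies that $\hat a\to a^*$ in measure on $(t_\kappa,1)$. The estimate $R_A=o(k)$ shows that, in blocks with mean in $[5,A]$, all but $o(k)$ gaps are close to their block mean. The shift by one block in the definition of $\hat a$ is harmless because $a^*$ is monotone. Letting $A\to\infty$ proves the claim about the gaps. The remaining claims of Theorem 5 follow from Lemma 4 and Theorem 3. ∎

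### C. Small Alphabets

We prove Theorem 4(a). The error in Lemma 3 is too large here, so we work with patterns directly.

*Upper bound.* Take $\sqrt{\theta_i}=n^{(\varepsilon-1)/2}+(i-1)d$. Normalization gives $d^2=(3+o(1))/k^3$. Write $\theta\pi$ for a permuted source, and put $q=e^{-nd^2}$. We use a Bhattacharyya bound, as in [9]. By $\sum x_\pi\le(\sum\sqrt{x_\pi})^2$ and Jensen's inequality,
$$D_n\le\mathbb E\ln\sum_\pi\frac{P_{\theta\pi}(X^n)}{P_\theta(X^n)}\le2\ln\sum_\pi\Big(\sum_i\sqrt{\theta_i\theta_{\pi(i)}}\Big)^n\le2\ln\sum_\pi q^{\frac12\sum_i(i-\pi(i))^2}.$$
The last exponent equals the sum of $j-i$ over the inversions $i<j$ of $\pi$. It is therefore at least the number of inversions. The inversion generating function is at most $(1-q)^{-k}$, so $D_n\le-2k\ln(1-q)$, as required.

*Lower bound.* Fix a small $\eta>0$, and put $d_0=(1+2\eta)\sqrt{3/k^3}$. For large $k$, at least $\eta k$ of the differences $\sqrt{\theta_{i+1}}-\sqrt{\theta_i}$ are at most $d_0$. Otherwise
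$$\sum_i\theta_i\ge(1+2\eta)^2(1-\eta)^3-o(1)>1.$$
Choose at least $\eta k/2$ disjoint pairs with this property. Reveal $X^n$ up to exchanges of the two letters within each pair. This determines the pattern, and leaves the exchanges independent. Hence
$$D_n\ge2\ln2\sum_{\text{pairs}}P_e,$$
where $P_e$ is the least probability of labeling the occurrences of that pair wrongly.

For one pair, put $d=\sqrt{\theta_{i+1}}-\sqrt{\theta_i}$, $\beta=1-d^2$, and $r=\sqrt{\theta_{i+1}/\theta_i}$. Let $\theta'$ give both letters probability $\sqrt{\theta_i\theta_{i+1}}/\beta$, and every other letter $j$ probability $\theta_j/\beta$. In terms of the letter counts,
$$P_e=\tfrac12\beta^n\,\mathbb E_{\theta'}\big[r^{-|N_i-N_{i+1}|};\ N_i+N_{i+1}\ge1\big].$$
For large $n$, Chebyshev's inequality and $n\theta_i'\ge n^\varepsilon$ show that, with $\theta'$-probability at least $1/2$, the pair occurs and $|N_i-N_{i+1}|\le2\sqrt{2n\theta_i'}$. The geometric mean is at most the logarithmic mean, so $(\theta_i\theta_{i+1})^{1/4}\ln r\le d$. Thus
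$$P_e\ge\tfrac14\beta^ne^{-2d\sqrt{2n/\beta}}\ge e^{-(1+o(1))nd_0^2}.$$
Sum over the pairs, and then let $\eta\to0$. ∎

### D. Large Alphabets

We prove Theorem 4(c), again using Lemma 3. Put $\ell=2\sqrt{n/k}$. Then $\ell\to\infty$, $\ell/k\to0$, and $n^{\varepsilon/2}=o(\ell)$.

*Lower bound.* Compare $\bar Y$ with the density proportional to $e^{-y^2/(2\ell^2)}$ for $y\ge0$ and to $e^{-y^2/2}$ for $y<0$. We have $\mathbb E\bar Y^2=\ell^2+1$ and $u_1\to\infty$. So $h(\bar Y)\le\ln(\ell\sqrt{\pi e/2})+o(1)$, and (3) gives
$$G(u)/k\ge\ln(2k/\ell)-1-o(1).$$

*Upper bound.* Let $\xi$ be the quantile function of a standard half-normal variable conditioned on $[0,T]$. Then $\int\xi^2<1$. The integral $\int\ln\xi'$ is the differential entropy of this variable, and tends to $\frac12\ln(\pi e/2)$ as $T\to\infty$.

Repeat the construction of Section V-B with $L$ such that $L^{-1}\sum_l\xi(l/L)^2<1$, and with $\alpha_l$ the means of $\xi'$. Space group $l$ evenly with gap $\alpha_l\ell/k$, and use separating gaps $b\to\infty$ with $b=o(\ell)$. By (2) and Jensen's inequality,
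$$G(u)/k\le\ln\big(\sqrt{2\pi/e}\;k/\ell\big)-\int_0^1\ln\xi'+o(1).$$
As $T\to\infty$, this matches the lower bound. Finally,
$$\ln\frac{2k}\ell-1=\frac32\ln\frac k{e^{2/3}n^{1/3}}.\qquad∎$$

## VI. Summary and Conclusions

We determined the asymptotics of the least decrease from the i.i.d. entropy to the pattern entropy, for growing alphabets of size $o(n^{1-\varepsilon})$ whose probabilities are at least $n^{\varepsilon-1}$. The decrease becomes unavoidable at $k\sim(9n/\ln n)^{1/3}$, is linear in $k$ at $k\asymp n^{1/3}$, and follows Shamir's expression beyond that. In the critical regime, the optimal shape is unique and its most probable letters are locally evenly spaced. For $\kappa\le3/5$, this holds for all but $o(k)$ letters.

We did not prove that $\gamma(a)=\sigma(a)$ for $0<a<5$. The range $a\ge5$ is a dilute one, in which the decrease is below $10^{-3}$ nats per letter. Where the optimal profile falls below $5$, the constant in Theorem 4(b) is expressed through the limit $\gamma$, and the local arrangement is not identified. Theorem 1 and the expansion (2) suggest that even spacing is optimal there as well.
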